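# Existence and Sample Complexity of Hierarchies for Weakly Stable Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is weakly stable if no two pieces of different clusters both prefer each other to the rest of their own clusters. Balcan, Blum and Vempala (STOC 2008) showed that such a clustering is a pruning of a hierarchy computed from the similarities. They asked whether their stability conditions can be weakened further and still admit a hierarchy. We impose weak stability, with margin $\gamma$, only on pieces of mass at least $s$, which allows for outliers and random noise. For $k$ clusters and error $\varepsilon$, we prove that the largest $s$ that guarantees a hierarchy is $\gamma^{\Theta(\min\{k,1/\gamma\})}$, up to factors polynomial in $k/\varepsilon$. Up to such factors, $\gamma^{-\Theta(\min\{k,1/\gamma\})}$ random points are necessary and sufficient to learn the hierarchy. The lower bound on the sample size holds even for a known positive semidefinite kernel, with stability imposed on all pieces. Under the original convention for large subsets, we also give a polynomial-time algorithm.

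## 1 Introduction and Motivation

Pairwise similarities rarely determine a single clustering, since a data set may be grouped sensibly at several resolutions. Balcan, Blum and Vempala [1] therefore proposed to ask for a hierarchy that has a pruning close to the unknown target. In their framework, the basic problem is to decide which relations between the similarities and the target make this possible.

The most general conditions for which they construct a hierarchy are stability conditions. *Strong* stability requires each piece of a cluster to be more similar, on average, to the rest of that cluster than to any piece of another cluster. *Weak* stability requires this for only one of the two pieces. They showed that average linkage succeeds under weak stability.

Both conditions constrain all subsets, so a single misleading pair of points can violate them. For this reason [1] also studies strong stability, with margin $\gamma$, for pairs of pieces of total mass at least $s$. A hierarchy with error $\varepsilon$ is obtained for $s=O(\varepsilon^2\gamma/k^2)$, and it can be learned from a sample whose size does not depend on the data set. The paper closes by asking, among other things, whether its stability properties can be weakened further and still admit a hierarchical clustering.

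Balcan, Liang and Gupta [2] later gave a robust linkage algorithm, with a sampling version, under good neighborhood conditions. These require most near neighbors of a typical point to share its cluster, which weak stability does not imply. To our knowledge, it has remained unknown whether the two relaxations in [1], to weak stability and to large subsets, can be combined. Nor do we know of a sample complexity bound for hierarchies under weak stability.

We show that the two relaxations can be combined, and we determine the cost up to a polynomial. Theorem 4.1 gives a single hierarchy that fits every stable clustering, and Theorem 4.2 shows that a hierarchy can be learned from random anchor points. Both bounds are exponential in $\min\{k,1/\gamma\}$. Theorem 4.3 shows that this is unavoidable, in contrast with the polynomial threshold for strong stability. Theorem 4.4 gives an efficient algorithm for finite data sets.

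The main tool is Lemma A.1. If two weakly stable clusterings cross at one level of similarity, then they must also conflict at a higher level, on a set that is smaller by at most a factor polynomial in $1/\gamma$. This can be repeated only $O(\min\{k,1/\gamma\})$ times.

## 2 The AnchorTree and AnchorLink Algorithms

Let $(\Omega,\nu)$ be a probability space and let $K:\Omega\times\Omega\to[-1,1]$ be symmetric and measurable. A finite data set corresponds to a uniform $\nu$. All sets are measurable, and $|A|:=\nu(A)$ is the *mass* of $A$. For sets of positive mass, $K(A,B)$ is the mean of $K$ over $A\times B$. We define $K(x,B)$, and $K(x,T)$ for a finite list $T$, in the same way.

A *$k$-clustering* is a partition of $\Omega$ into at most $k$ clusters. For $s>0$, a subset $A$ of a cluster $C$ is an *$s$-part* if $|A|\ge s$ and $|C\setminus A|\ge s$. It is a *part* if it is an $s$-part for some $s>0$. Its *cohesion* is
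$$\mu(A):=K(A,C\setminus A).$$

**Definition 1 (Stability).** A clustering is **$(s,\gamma)$-stable** if, for all distinct clusters $C,C'$ and every $s$-part $A$ of $C$,
$$K(A,C')\le\mu(A)-\gamma\qquad\text{whenever }|C'|\ge s,\tag{1}$$
$$K(A,A')\le\max\{\mu(A),\mu(A')\}-\gamma\qquad\text{for every $s$-part $A'$ of }C'.\tag{2}$$
It is **fully $\gamma$-stable** if this holds for all $s>0$. It is **additively $(s,\gamma)$-stable** if the two inequalities hold for all parts and all non-null $C'$, whenever the two sets on the left have total mass at least $s$.

On a finite set, full stability is the weak stability of [1] with a margin. Additive stability uses the convention of [1] for large subsets, and it implies $(s,\gamma)$-stability.

A *hierarchy* is a finite family of sets, called nodes, that contains $\Omega$ and in which any two nodes are disjoint or nested. We measure how far two sets are from this relation by
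$$\operatorname{cr}(C,D):=\min\{|C\cap D|,\ |C\setminus D|,\ |D\setminus C|\}.$$

The *cells* of two clusterings $\mathcal C,\mathcal D$ are the sets $C\cap D$ with $C\in\mathcal C$ and $D\in\mathcal D$. We call $\mathcal C$ *$(s,\gamma)$-stable against $\mathcal D$* if (1) and (2) hold for those $s$-parts that are unions of cells. This is a finite test.

The following procedure turns a family $\mathcal F$ of sets into a hierarchy.

> **Uncross$(\mathcal F,\rho)$.** Choose a maximal subfamily $\mathcal N$ whose members, and whose pairwise symmetric differences, all have mass at least $\rho$. For each pair of distinct $N,N'\in\mathcal N$, select a lightest set among $N\cap N'$, $N\setminus N'$ and $N'\setminus N$. Let $W$ be the union of the selected sets. Return $\Omega$ and the sets $N\setminus W$ for $N\in\mathcal N$.

> **Algorithm 1: AnchorTree**
>
> **Input:** $k$, $\gamma$, and parameters $t,m_1,m_2,\sigma,\rho$.
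>
> 1. Draw $m_1$ independent anchors from $\nu$.
> 2. For every $k'\le k$ and all lists $T_1,\dots,T_{k'}$ of $t$ anchors each, form a *candidate* clustering. It assigns $x\in\Omega$ to the first index that maximizes $K(x,T_i)$.
> 3. Draw $m_2$ further points, with empirical measure $\hat\nu$.
> 4. Keep the candidates that, under $\hat\nu$, are $(2\sigma,\gamma/2)$-stable against every candidate.
> 5. Let $\mathcal F$ consist of their clusters. Return Uncross$(\mathcal F,\rho)$, computed under $\hat\nu$.

Steps 1 and 2 follow the list-clustering method of [1], which is also the source of the plan of generating candidates and then testing them. The test in [1] compares two individual clusters. Under weak stability, a conflict between two clusters may be decided by a distant third one, so step 4 compares entire clusterings.

AnchorTree uses few points but enumerates many candidates. Our second algorithm works on a finite data set and avoids enumeration. As in [2], it collects points into sizable groups before relying on their linkage. Put
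$$J:=\lceil64/\gamma\rceil,\qquad \eta:=2/J,\qquad \Lambda:=300kJ^4,$$
$$\tau_j:=1-j\eta,\qquad e_j:=\varepsilon\Lambda^{j-J},\qquad b_j:=Je_{j-1}.$$

> **Algorithm 2: AnchorLink**
>
> **Input:** $k$, $\gamma$, $\varepsilon$ and a finite data set.
>
> Start with singleton groups. In round $j=1,\dots,J$, call a group *big* if its mass is at least $b_j$ and *small* otherwise, and do the following.
>
> 1. Repeat $\lceil1/(20Je_{j-1})\rceil$ times: draw a uniform anchor. If its group $U$ is small, collect all other small groups $U'$ with $K(U,U')\ge\tau_j$. If their total mass is at least $b_j$, merge them into one group, called a *seed*.
> 2. While two groups $U,V$, at least one of them big, satisfy $K(U,V)\ge\tau_j$, merge them.
>
> Return $\Omega$ and all groups that ever occurred.

## 3 A Test Family

Before the analysis, we describe the instances that force exponential bounds. Let $k\ge4$, $\gamma\le1/256$ and $\varepsilon\le1/12$, and put $h:=\min\{k-1,\lfloor1/(8\gamma)\rfloor\}$. Divide $[0,1]$, with Lebesgue measure, into blocks $X_0,\dots,X_{2h}$ of masses
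$$w_1=w_2=3\varepsilon,\qquad w_{j+1}=16\gamma w_j\quad(j\ge2).$$
The remaining mass is $w_0\ge1-9\varepsilon\ge3\varepsilon$.

Let $K$ equal $1$ within a block, $\theta_j:=1/4+j\gamma$ between $X_j$ and $X_{j+1}$, and $0$ elsewhere. Since $\theta_j\le1/2$, the matrix of block similarities is diagonally dominant. Hence $K$ is a positive semidefinite kernel.

There are two ways to pair consecutive blocks:
$$\mathcal C_{\rm even}:=\{X_0\cup X_1,\ X_2\cup X_3,\ \dots,\ X_{2h-2}\cup X_{2h-1},\ X_{2h}\},$$
$$\mathcal C_{\rm odd}:=\{X_0,\ X_1\cup X_2,\ X_3\cup X_4,\ \dots,\ X_{2h-1}\cup X_{2h}\}.$$
Each has $h+1\le k$ clusters, and they cross on the three heaviest blocks.

The odd pairing is fully stable. The even pairing can fail only between its last two clusters, and it becomes fully stable when $X_{2h}$ is removed. The correct grouping of the heaviest blocks therefore depends on whether the lightest block is present. For $k=10$ and $\gamma=1/256$, that block has mass $3\varepsilon\cdot2^{-64}$. These claims are verified in the proof of Theorem 4.3.

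## 4 Hierarchies under Weak Stability

### 4.1 Setting for the Analysis

**Definition 2 (Fit).** A hierarchy **$\varepsilon$-fits** a clustering $\{C_i\}$ if there are pairwise disjoint sets $N_i$, each a node or empty, with $\sum_i|C_i\setminus N_i|\le\varepsilon$.

This is the classification error of a pruning, with points outside the chosen nodes counted as errors. Throughout, $\gamma,\varepsilon,\delta\in(0,1]$, and
$$L:=\min\{k,1/\gamma\},\qquad s_0:=\frac{\varepsilon^3}{k^7}\Big(\frac{\gamma}{26}\Big)^{30L}.$$
Stability becomes weaker as $s$ increases, so a guarantee for one value of $s$ covers all smaller values.

### 4.2 Main Results

**Theorem 4.1 (Existence of a hierarchy).** *For every $(\Omega,\nu,K)$, there is a single hierarchy that $\varepsilon$-fits every $(s_0,\gamma)$-stable $k$-clustering.*

**Theorem 4.2 (Sample complexity of AnchorTree).** *Suppose that $\nu$ has no atom of mass greater than $s_0$, and let $\mathcal C$ be an $(s_0,\gamma)$-stable $k$-clustering. With the parameters in (7), AnchorTree draws*
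$$O\big(s_0^{-4}\log^2(1/(s_0\delta))\big)$$
*points, and its output $\varepsilon$-fits $\mathcal C$ with probability at least $1-\delta$.*

The condition on atoms holds for continuous distributions and for data sets with at least $1/s_0$ points. The running time is $\exp(O(k\gamma^{-2}\log^2(1/(s_0\delta))))$, whatever the size of $\Omega$.

The output depends on at most $16k/\varepsilon$ candidates. A new point is therefore placed using at most $16k^2t/\varepsilon$ similarities, a number polynomial in $k$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$.

**Theorem 4.3 (Lower bounds).** *Let $k\ge4$, $\gamma\le1/256$ and $\varepsilon\le1/12$, and let $K$ be the kernel of Section 3.*

*(a) If $s\ge6\varepsilon\gamma^{L/10}$, there are two additively $(s,\gamma)$-stable $k$-clusterings such that no hierarchy $\varepsilon$-fits both.*

*(b) Consider any learner that knows $K$ and draws at most $\gamma^{-L/10}/(12\varepsilon)$ independent points. There is an atomless distribution with a fully $\gamma$-stable $k$-clustering that the learner's hierarchy $\varepsilon$-fits with probability less than $2/3$.*

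In this parameter range, Theorems 4.1–4.3 show that the threshold for $s$ is $\gamma^{\Theta(L)}$ and the sample complexity is $\gamma^{-\Theta(L)}$, up to factors polynomial in $k/\varepsilon$. The threshold has this form under either convention for large subsets.

Part (a) also shows that the margin cannot be dropped. For any fixed $s>0$, a small enough $\gamma$ rules out a hierarchy, even with four clusters.

**Theorem 4.4 (Correctness of AnchorLink).** *Let*
$$s_1:=\varepsilon^2\Lambda^{-2J}/k=\varepsilon^2\big(\gamma/(2k)\big)^{O(1/\gamma)}.$$
*Let $\mathcal C$ be an additively $(s_1,\gamma)$-stable $k$-clustering of $n\ge1/s_1$ points. Then AnchorLink takes $O(n^3)$ operations, and its output $\varepsilon$-fits $\mathcal C$ with probability at least $4/5$.*

If $n<1/s_1$, additive stability is full stability, and average linkage succeeds by [1]. Polynomial time therefore suffices for every $n$. By Theorem 4.3(a), the value $s_1$ is optimal up to a polynomial when $1/\gamma\le k\le\gamma^{-O(1)}$.

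## 5 Summary

Weak stability still admits a hierarchy when it is imposed only on large pieces, and the hierarchy can be learned from a sample of bounded size. Both the required resolution and the sample size are exponential in $\min\{k,1/\gamma\}$, because the grouping of heavy clusters can depend on a chain of progressively lighter ones. Appendix A contains the proofs. Appendix B discusses noise and shows that the bounds become polynomial when light clusters are excluded.

## Appendix A: Proofs of Theorems 4.1–4.4

### A.1 Preliminary results

The normalized restrictions of $\nu$ to $A$ and to $\tilde A$ are at total variation distance $1-|A\cap\tilde A|/\max\{|A|,|\tilde A|\}$. Hence
$$\big|K(A,B)-K(\tilde A,B)\big|\le\frac{2|A\triangle\tilde A|}{\max\{|A|,|\tilde A|\}}.\tag{3}$$

Next, if a random variable $Y\le1$ has mean at least $v\ge-1$, then
$$\mathbb P(Y>v-\gamma/4)\ge\gamma/9.\tag{4}$$
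Indeed, this probability $p$ satisfies $v\le p+(1-p)(v-\gamma/4)$.

We also use McDiarmid's inequality [3]. If a function $f$ of $m$ independent variables changes by at most $c$ when one variable is changed, then
$$\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp\big(-2u^2/(mc^2)\big).\tag{5}$$

The first two lemmas hold for every probability measure, including an empirical one.

**Lemma A.1 (Crossing lemma).** *Let $\mathcal C$ and $\mathcal D$ be $k$-clusterings, each $(s,\gamma)$-stable against the other. Then, for all $C\in\mathcal C$ and $D\in\mathcal D$,*
$$\operatorname{cr}(C,D)\le k^2s\,(13/\gamma)^{12L}.$$

*Proof.* Call a cell *light* if its mass is below $8s/\gamma$, and *heavy* otherwise. A heavy cell $X=C\cap D$ is *full in $\mathcal C$* if $|C\setminus X|\le\gamma|C|/8$. In that case, replacing $X$ by $C$ changes any average by at most $\gamma/4$, by (3). Otherwise $X$ is *partial in $\mathcal C$*, and it is then an $s$-part of $C$. The same terms apply to $\mathcal D$.

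For a cluster $E$ of either clustering, let $\lambda(E)$ be the least cohesion of an $s$-part of $E$ that is a union of cells. Put $\lambda(E)=\infty$ if there is none. For a heavy cell $X=C\cap D$, define
$$a(X):=\begin{cases}K(X,C\setminus X)&\text{if $X$ is partial in }\mathcal C,\\ \lambda(C)&\text{if $X$ is full in }\mathcal C.\end{cases}$$
Define $b(X)$ in the same way from $\mathcal D$. We always have $\lambda(C)\le a(X)$. If $|C\setminus X|\ge s$, we also have $a(X)\le K(X,C\setminus X)$.

The *height* of $X$ is $\max\{a(X),b(X)\}$. Call $X$ *active* if it is partial in a clustering for which this maximum is attained. The height of an active cell lies in $[-1,1]$.

**Claim.** *Let $X=C\cap D$ be heavy, with $|C\setminus X|\ge s$ and $a(X)\ge b(X)$. Then at least a $\gamma/9$ fraction of $C\setminus X$ consists of light cells and of active cells of height greater than $a(X)+\gamma/2$.*

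By (4), at least this fraction consists of cells $X'=C\cap D'$ with
$$K(X,X')>a(X)-\gamma/4.\tag{6}$$
Fix such a cell and suppose that it is heavy. Note that $D'\ne D$ and that $b(X)$ is finite.

We first show that $K(X,D')\le b(X)-3\gamma/4$. If $X$ is partial in $\mathcal D$, this follows from (1). If $X$ is full in $\mathcal D$, let $A$ attain $\lambda(D)=b(X)$. Both $A$ and $D\setminus A$ have cohesion $b(X)$. Applying (1) to each and averaging gives $K(D,D')\le b(X)-\gamma$. Replacing $D$ by $X$ gives the stated bound.

If $X'$ were full in $\mathcal D$, it would follow that $K(X,X')\le b(X)-\gamma/2$, contrary to (6). So $X'$ is partial in $\mathcal D$. There are now two cases.

- If $X$ is partial in $\mathcal D$, then (2) and (6) give $\max\{b(X),b(X')\}>a(X)+3\gamma/4$. The maximum must be $b(X')$.
- If $X$ is full in $\mathcal D$, then (1) gives $b(X')\ge K(X',D)+\gamma\ge K(X',X)+3\gamma/4$.

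In both cases $b(X')>a(X)+\gamma/2$.

If $b(X')\ge a(X')$, then $X'$ is active. Otherwise $a(X')>a(X)\ge\lambda(C)$, so $X'$ is partial in $\mathcal C$ and is again active. This proves the claim. It also holds with the two clusterings interchanged.

Now let $B_0$ be the union of the light cells, so that $|B_0|\le8k^2s/\gamma$. Obtain $B_{j+1}$ from $B_j$ by adding every cluster $E$, of either clustering, with
$$|E\cap B_j|\ge\gamma^2|E|/72.$$
The clusters of one clustering are disjoint, so $|B_{j+1}|\le(1+144/\gamma^2)|B_j|$. Each strict increase adds a new cluster, so the sequence is constant from $j=2k$ onward.

We show by induction that $B_j$ contains every active cell of height greater than $1-j\gamma/2$. For $j=0$ there is no such cell. Let $X=C\cap D$ be active with height greater than $1-(j+1)\gamma/2$. By symmetry, assume that $X$ is partial in $\mathcal C$ and $a(X)\ge b(X)$. The claim and the induction hypothesis give
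$$|C\cap B_j|\ge\frac\gamma9|C\setminus X|\ge\frac{\gamma^2}{72}|C|.$$
Hence $X\subseteq C\subseteq B_{j+1}$.

With $q:=\lfloor4/\gamma\rfloor+1$, the set $B_q$ therefore contains all light and all active cells. Since $\min\{q,2k\}\le5L$,
$$|B_q|\le(8k^2s/\gamma)(13/\gamma)^{10L}.$$

Finally, take any $C,D$ and put $X=C\cap D$. If $X$ is light, or if $C\setminus X$ or $D\setminus X$ has mass below $s$, the lemma is immediate. Otherwise assume by symmetry that $a(X)\ge b(X)$. The claim gives
$$|C\setminus D|\le(9/\gamma)|B_q|\le k^2s\,(13/\gamma)^{12L}.\qquad\square$$

**Lemma A.2 (Uncrossing).** *Let $0<\rho\le1$, and suppose that $\operatorname{cr}(F,F')\le\rho^3/25$ for all $F,F'\in\mathcal F$. Then, in Uncross$(\mathcal F,\rho)$, the family $\mathcal N$ has at most $4/\rho$ members and $|W|\le\rho/2$. Every $F\in\mathcal F$ with $|F|\ge\rho$ satisfies $|F\triangle N|<\rho$ for some $N\in\mathcal N$.*

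*Proof.* Take any $q\le5/\rho$ members of $\mathcal F$ whose masses and pairwise symmetric differences are at least $\rho$. Their selected sets have total mass at most $(q^2/2)\rho^3/25\le\rho/2$. After these are deleted, the members form a forest under inclusion, with masses and symmetric differences at least $\rho/2$.

A node with at most one child has mass at least $\rho/2$ outside its children. These regions are disjoint, so there are at most $2/\rho$ such nodes. The nodes with two or more children do not outnumber the leaves. Hence $q\le4/\rho$.

This excludes $q=\lfloor4/\rho\rfloor+1$, which proves the bounds on $\mathcal N$ and $W$. The last assertion follows from maximality. $\square$

**Lemma A.3.** *Let $\rho=\varepsilon/(4k)$. Suppose that each cluster $C_i$ of a $k$-clustering with $|C_i|>4\rho$ has a node $N_i$ with $|C_i\triangle N_i|\le2\rho$. Then the hierarchy $\varepsilon$-fits the clustering.*

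*Proof.* If $N_i\subseteq N_j$ with $i\ne j$, then $C_i\subseteq(C_i\setminus N_i)\cup(N_j\setminus C_j)$, which forces $|C_i|\le4\rho$. So the nodes are disjoint. Assign the empty set to the other clusters. Each cluster then contributes error at most $4\rho$. $\square$

The next lemma adapts the sampling argument of [1] to Definition 1.

**Lemma A.4 (An accurate candidate).** *Let $\mathcal C=\{C_i\}$ be an $(s,\gamma)$-stable $k$-clustering with $16ks<\gamma$, and suppose that no atom has mass greater than $s$. Take $t=\lceil32\gamma^{-2}\ln(8k/(s\delta))\rceil$ and $m_1=\lceil t/s\rceil$. With probability at least $1-\delta/2$, some candidate $\{\hat C_i\}$, padded with empty clusters, satisfies $|C_i\triangle\hat C_i|\le18k^2s/\gamma$ for all $i$.*

*Proof.* Let $I$ index the clusters of mass at least $16s/\gamma$. It is nonempty. For distinct $i,j\in I$, put
$$E_{ij}:=\{x\in C_i:\ K(x,C_i)<K(x,C_j)+\gamma/2\}.$$
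Suppose that $|E_{ij}|\ge s$. The condition on atoms gives $A\subseteq E_{ij}$ with $s\le|A|\le2s$, and $A$ is an $s$-part of $C_i$. By (3) and (1),
$$K(A,C_i)\ge\mu(A)-\gamma/4\ge K(A,C_j)+3\gamma/4.$$
This contradicts $A\subseteq E_{ij}$. Hence $|E_{ij}|<s$.

Extend the anchors to an infinite independent sequence. For $i\in I$, let $T_i$ consist of its first $t$ points in $C_i$. The number of actual anchors in $C_i$ is binomial with mean at least $16t$. By the Chernoff bound, all the $T_i$ consist of actual anchors except with probability at most $k\exp(-2t)\le\delta/4$.

For fixed $x$, inequality (5) gives
$$\mathbb P\big(|K(x,T_i)-K(x,C_i)|\ge\gamma/4\text{ for some }i\in I\big)\le2k\exp(-t\gamma^2/32)\le s\delta/4.$$
By Markov's inequality, such points $x$ have mass at most $s$, except with probability at most $\delta/4$.

The candidate defined by the $T_i$ correctly labels every other point of $C_i\setminus\bigcup_jE_{ij}$, for $i\in I$. The mislabeled mass is thus at most $16ks/\gamma+k^2s+s\le18k^2s/\gamma$. $\square$

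### A.2 Proofs of the theorems

*Proof of Theorem 4.1.* Let $\mathcal F$ contain all clusters of all $(s_0,\gamma)$-stable $k$-clusterings, and put $\rho=\varepsilon/(4k)$. By Lemma A.1, any two members satisfy
$$\operatorname{cr}(F,F')\le k^2s_0(13/\gamma)^{12L}\le\frac{\varepsilon^3}{1600k^3}=\frac{\rho^3}{25}.$$
By Lemma A.2, every member of mass at least $\rho$ differs from a node of Uncross$(\mathcal F,\rho)$ by mass at most $3\rho/2$. Lemma A.3 completes the proof. $\square$

*Proof of Theorem 4.2.* Take $t$ and $m_1$ from Lemma A.4 with $s=s_0$, and put
$$\begin{gathered}d:=\frac{18k^2s_0}{\gamma},\qquad\sigma:=\frac{32d}{\gamma},\qquad\xi:=\frac{\gamma\sigma^2}{8},\qquad\rho:=\frac{\varepsilon}{4k},\\ M:=2^{k^2}\big(km_1^{kt}\big)^2,\qquad m_2:=\big\lceil32\xi^{-2}\ln(8M^2/\delta)\big\rceil.\end{gathered}\tag{7}$$
Substitution gives the stated sample size. It also gives
$$\max\{d,\xi\}\le\sigma\le2\sigma k^2(26/\gamma)^{24L}\le\rho^3/25.\tag{8}$$
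Condition on anchors for which Lemma A.4 supplies a candidate $\hat{\mathcal C}=\{\hat C_i\}$.

*The candidate is stable.* Let $\hat A$ be a $\sigma$-part of $\hat C_i$, and put $A=\hat A\cap C_i$. The sets $A$ and $C_i\setminus A$ differ from $\hat A$ and $\hat C_i\setminus\hat A$, respectively, by mass at most $d$. In particular, $A$ is an $s_0$-part of $C_i$. Likewise, $|\hat C_j|\ge\sigma$ implies $|C_j|\ge s_0$.

By (3), these replacements change each average in (1) and (2) by at most $4d/\sigma=\gamma/8$. So $\hat{\mathcal C}$ is $(\sigma,3\gamma/4)$-stable under $\nu$.

*The candidate survives.* Let $\mathcal U$ contain every set that is a union of cells of some pair of candidates. It has at most $M$ members.

For disjoint $A,B\in\mathcal U$, the empirical integral $\iint_{A\times B}K\,d\hat\nu\,d\hat\nu$ has expectation $1-1/m_2$ times the true integral. It changes by at most $4/m_2$ when one sample point is changed. Apply (5) with $u=\xi/2$ to these integrals and to the masses $\hat\nu(A)$. By a union bound, with probability at least $1-\delta/2$ they are all within $\xi$ of their values under $\nu$. Assume that this event holds.

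If such sets $A,B$ have empirical mass at least $2\sigma$, then they have true mass at least $\sigma$. Their empirical and true average similarities differ by at most $3\xi/(4\sigma^2)\le\gamma/8$. Hence $\hat{\mathcal C}$ passes step 4.

*The output fits.* Under $\hat\nu$, any two survivors are $(2\sigma,\gamma/2)$-stable against each other. By Lemma A.1 and (8), Lemma A.2 applies under $\hat\nu$.

The set $W$ is a union of at most $8/\rho^2$ members of $\mathcal U$, each of true mass at most $\rho^3/25+\xi$. So $\nu(W)\le16\rho/25$.

If $\nu(C_i)>4\rho$, then $\hat\nu(\hat C_i)\ge\rho$. Some $N\in\mathcal N$ then has $\hat\nu(\hat C_i\triangle N)<\rho$. This symmetric difference belongs to $\mathcal U$, so
$$\nu\big(C_i\triangle(N\setminus W)\big)\le d+\rho+\xi+16\rho/25\le2\rho.$$
Lemma A.3 completes the proof. $\square$

*Proof of Theorem 4.3.* We first check stability of the two clusterings in Section 3. Every part of $X_j\cup X_{j+1}$ has cohesion at least $\theta_j$, and every part of a single block has cohesion $1$. Nonconsecutive clusters have similarity $0$, so (1) and (2) hold between them.

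Consider consecutive clusters $C$ and $C'=X_{j+1}\cup X_{j+2}$, where $X_j$ is the last block of $C$. Similarities between them are at most $\theta_j$, while parts of $C'$ have cohesion at least $\theta_j+\gamma$. This proves (2), and it proves (1) for parts of $C'$.

For a part $A$ of $C$, inequality (1) is immediate if $j=0$. If $j\ge1$, then
$$K(A,C')\le\frac{\theta_j}{1+16\gamma}\le\theta_j(1-8\gamma)\le\theta_j-2\gamma\le\mu(A)-\gamma.$$

Thus $\mathcal C_{\rm odd}$ is fully $\gamma$-stable. In $\mathcal C_{\rm even}$, only the pair formed by the last two clusters remains. We have $(16\gamma)^2\le\gamma$ and $h-2\ge L/10$, so their total mass is less than
$$2w_{2h-2}=6\varepsilon(16\gamma)^{2h-4}\le6\varepsilon\gamma^{L/10}.$$
Hence $\mathcal C_{\rm even}$ is additively $(s,\gamma)$-stable for the values of $s$ in (a).

Suppose that a hierarchy $\varepsilon$-fits both clusterings. Let $N$ and $N'$ be the sets chosen for $X_0\cup X_1$ and $X_1\cup X_2$. Each of $X_0,X_1,X_2$ has mass greater than $2\varepsilon$, so each contains a point that is correctly placed in both fits. These points lie in $N\setminus N'$, $N\cap N'$ and $N'\setminus N$, respectively. This is impossible in a hierarchy, which proves (a).

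For (b), let $\nu'$ be $\nu$ conditioned on the complement of $X_{2h}$. Under $\nu'$, the last cluster of $\mathcal C_{\rm even}$ is null and all other ratios of masses are unchanged. So $\mathcal C_{\rm even}$ is fully $\gamma$-stable under $\nu'$.

Since $\nu'\ge\nu$ on $X_0\cup X_1\cup X_2$, the preceding argument shows that no hierarchy $\varepsilon$-fits both $\mathcal C_{\rm odd}$ under $\nu$ and $\mathcal C_{\rm even}$ under $\nu'$. Samples of size $m\le\gamma^{-L/10}/(12\varepsilon)$ from the two distributions are at total variation distance at most $mw_{2h}\le1/4$. The two success probabilities therefore sum to at most $5/4$, and one of them is below $2/3$. $\square$

*Proof of Theorem 4.4.* Write $s=s_1$. Then $ks=e_0^2$ and $\gamma\ge32\eta$. There are $O(n)$ rounds, anchors and merges in total. Maintaining a table of group similarities and scanning it for each merge takes $O(n^3)$ operations.

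For the analysis, we maintain a growing set $B$ of exceptional points. A group or cluster $E$ is *live* if $E\not\subseteq B$, and we write $E^\circ:=E\setminus B$. A live cluster $C$ is *open* if $C^\circ$ meets at least two groups, which we call the groups of $C$. We show that the following hold after round $j$.

- **(I1)** $|B|\le e_j$, and $|E\cap B|\le\eta|E|$ for every live group or cluster $E$.
- **(I2)** For every live group $U$, the set $U^\circ$ lies in one cluster or is a union of sets $C^\circ$.
- **(I3)** If the groups of an open cluster are divided into two nonempty unions $P,P'$, then $K(P,P')\le\tau_j+6\eta$.
- **(I4)** Every live cluster $C$ that is not open has a past or present group $N$ with $N^\circ=C^\circ$.

They hold for $j=0$ when $B$ is the union of the clusters of mass below $s$.

By (I2), a group $U$ of an open cluster $C$ has $U^\circ\subseteq C$. We give it the *class* $C$. All other live groups form one further class. There are at most $k$ nonempty classes.

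*Step 1: different classes are dissimilar.* Suppose that the invariants hold after round $j$. Let $P$ and $Q$ be nonempty unions of groups, each from a single class, the two classes being different. We claim that
$$|P|+|Q|\ge2s\quad\Longrightarrow\quad K(P,Q)\le\tau_j-6\eta.\tag{9}$$

Call $P$ *proper* if it consists of some but not all groups of an open cluster $C$. In that case let $P'$ be the union of the others. Add $C\cap B$ to the heavier of $P^\circ$ and $P'^\circ$. This splits $C$ into a part $A$, corresponding to $P$, and its complement. By (3) and (I1), deleting $B$ from a union of live groups changes an average by at most $2\eta$, and the addition changes it by at most $4\eta$. So replacing $P$ by $A$ costs at most $6\eta$, and (I3) gives
$$\mu(A)\le K(P,P')+8\eta\le\tau_j+14\eta.\tag{10}$$

If $P$ is not proper, then $P^\circ$ is a union of sets $C^\circ$. Replacing $P$ by the union of these live clusters cost at most $4\eta$. There are three cases.

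- If $P$ and $Q$ are both proper, the corresponding parts have total mass at least $2(1-\eta)s\ge s$. Then (2) and (10) give $K(P,Q)\le\tau_j+26\eta-\gamma$.
- If exactly one is proper, the same bound follows by averaging (1) over clusters. No condition on $|P|+|Q|$ is needed, because live clusters have mass at least $s$.
- If neither is proper, one of them consists of all groups of an open cluster. Divide it into two proper unions and average the previous bound.

This proves (9).

*Step 2: a round preserves classes.* Consider round $j\ge1$, and write $e=e_{j-1}$. *Old* groups and their classes are those at the start of the round. Every group created during the round is big, so every small group is old.

At most $1/(10Je)$ anchors are drawn. Except with probability $1/(10J)$, none lies in $B$. Assume this.

When an anchor in a group $U$ produces a seed, the old groups of any one class in that seed have average similarity at least $\tau_j$ to $U$. By (9) for round $j-1$, each class other than that of $U$ contributes mass less than $2s$. Let $B'$ be obtained from $B$ by adding these old groups, for all seeds. There are at most $1/b_j$ seeds, so
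$$|B'|\le e+2ks/b_j\le2e=\eta b_j.$$

For a current group $U$, let $U^*$ be the union of its old groups that are not contained in $B'$. After step 1 of the algorithm, each nonempty $U^*$ has a single class.

Consider a merge in step 2 of a big group $U$ and a group $V$ with $V^*\ne\emptyset$. We have $|U\setminus U^*|\le\eta|U|$. The same holds for $V$ if it is big, and $V^*=V$ if it is small. By (3),
$$K(U^*,V^*)\ge\tau_j-4\eta=\tau_{j-1}-5\eta.$$
Since $|U^*|\ge2s$, inequality (9) forces the two classes to agree. By induction, every nonempty $U^*$ has a single class throughout the round.

Thus (I2) holds with $B'$. Moreover, every group not contained in $B'$ has at most an $\eta$ fraction of its mass in $B'$.

*Step 3: few small groups retain many neighbors.* During the round, call a small group $U$ of class $C$ a *hub* if the other currently small groups $U'$ of class $C$ with $K(U,U')\ge\tau_j$ have total mass at least $\max\{b_j,\eta|C|\}$. The set of hubs can only shrink during the round.

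An anchor in a hub produces a seed, which absorbs small groups of class $C$ of mass at least $\eta|C|$. The old groups of this class have total mass at most $2|C|$. So at most $2k/\eta=kJ$ anchors fall in hubs.

The expected number of such anchors is at least the number of draws times the expected final mass of the hubs. That expected mass is therefore at most $20kJ^2e$. This calculation does not use the event assumed in Step 2. By Markov's inequality, the final hubs have mass at most $200kJ^3e$, except with probability $1/(10J)$. Assume this as well.

*Step 4: restoring the invariants.* Add the final hubs to $B'$ to obtain $B''$, so that $|B''|\le201kJ^3e$. Then consider each previously open cluster $C$ with
$$|C|<b_j/\eta\qquad\text{or}\qquad|C\cap B''|>\eta|C|.$$
Add all current groups that meet $C\setminus B''$. They have total mass at most $2|C|$, and they contain no new points of other clusters. The resulting set $B$ satisfies
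$$|B|\le(1+J)|B''|+kJ^2e\le\Lambda e=e_j.$$

A cluster that was not open is now either contained in $B$ or has lost no new point. Together with Step 2, this gives (I1) and (I2). A live cluster that has just ceased to be open has one remaining group, which supplies (I4). Earlier instances of (I4) persist as $B$ grows.

For (I3), let $C$ be open and let $|P'|\ge|P|$, so that $|P'|\ge|C|/3$. Groups $U\subseteq P$ and $U'\subseteq P'$ satisfy $K(U,U')<\tau_j$ unless both are small. A small $U\subseteq P$ is not a hub, and $b_j\le\eta|C|$. Its exceptions $U'$ therefore have total mass at most $\eta|C|\le3\eta|P'|$. Hence $K(U,P')\le\tau_j+6\eta$ for every $U\subseteq P$, and (I3) follows by averaging.

*Step 5: conclusion.* The invariants hold through all $J$ rounds with probability at least $4/5$. If there is only one cluster, the node $\Omega$ fits it.

Otherwise no cluster is open at the end. Indeed, $\tau_J=-1$, so (10) would give an open cluster a part with cohesion at most $-1+14\eta$. The heavier of that part and its complement has mass at least $b_J/(2\eta)\ge s$. Then (1) would give an average similarity below $-1$.

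By (I4), every live cluster $C$ thus has a node $N$ with $N^\circ=C^\circ$. Nodes belonging to different live clusters cannot be nested, so they are disjoint. The total error is at most $|B|\le e_J=\varepsilon$. $\square$

## Appendix B: Further comments on stability

Definition 1 is insensitive to several kinds of noise. Suppose that $K$ is changed so that its integral over every product of disjoint sets moves by at most $\gamma s^2/4$. Each average in (1) and (2) then moves by at most $\gamma/4$, so an $(s,\gamma)$-stable clustering remains $(s,\gamma/2)$-stable.

On $n$ points, independent unbiased rounding of the similarities to $\pm1$ moves all these integrals by $O(n^{-1/2})$ with high probability, by (5) and a union bound. Theorems 4.1 and 4.2 therefore cover large random graphs whose expected similarities are stable. Likewise, changing all similarities on a set of outliers of mass at most $\gamma s/16$ preserves a margin of $\gamma/2$.

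The exponential bounds are caused by light clusters alone. If every non-null cluster in Lemma A.1 has mass greater than $576k^2s/\gamma^3$, then the sequence $B_j$ acquires only null sets. The conclusion improves to
$$\operatorname{cr}(C,D)\le72k^2s/\gamma^2.$$
Suppose that all target clusters have mass at least $\alpha$, and let AnchorTree also discard candidates that have a cluster of empirical mass in $(0,\alpha/2)$. The proofs of Theorems 4.1 and 4.2 then apply with
$$s_0=c\,\min\{\alpha,\varepsilon^3\}\,\gamma^5/k^7$$
for a small absolute constant $c$. Both the threshold and the sample size become polynomial.

The constants in our upper and lower exponents do not match. We also leave open whether a polynomial-time algorithm exists under the full generality of Theorem 4.1.
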